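# An Amenability Dichotomy for the Efficiency of Network Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without interference, an experiment on $n$ units with noise variance $\sigma^2$ estimates the average treatment effect with variance $4\sigma^2/n$. We determine the networks on which the global average treatment effect (GATE) can be estimated equally well. Responses may depend arbitrarily on the treatments within distance $r$. Under global treatment and global control they consist of a constant, an unknown drift of amplitude at most $b$, and independent Gaussian noise. The *design effect* is the minimax mean squared error over all designs and estimators, divided by $4\sigma^2/n$, in the local limit where $n\to\infty$ and then $b\to0$.

We prove that every sequence of networks is of one of two kinds. If it is *amenable*, meaning hyperfinite with bounded average ball size at each radius, then the design effect equals one for every $r$, and a randomized graph cluster randomization design attains this value. Otherwise the design effect is at least $e^{cr}$ for some $c>0$ and all large $r$. For bounded-degree networks that are not amenable, it already exceeds one at $r=1$.

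The restricted growth coefficient does not determine the kind. Bounded-degree trees and planar networks have design effect one, whereas $d$-regular networks of growing girth have design effect at least $(d-1)^r/4$. Kleinberg's two-dimensional small worlds change kind exactly at the navigable exponent $2$.

## 1 Introduction

The global average treatment effect compares treating every unit with treating none:
$$\tau=\frac1n\sum_{i=1}^n\big(Y_i(\mathbf 1)-Y_i(\mathbf 0)\big).$$
Under network interference, a unit reveals one of these two responses only when its whole neighborhood receives the same treatment. Graph cluster randomization [18] makes this more likely by assigning treatment to clusters.

Ugander and Yin [19] showed that the clustering itself should be random. Their randomized graph cluster randomization (RGCR) has variance $O(d_{\max}^2\kappa^4/n)$, where $\kappa$ is the restricted growth coefficient. They raise two further issues. They offer the link between good graph decompositions and good experiments as an intuition rather than a theorem. They also find that $\kappa$ is very large in social networks, and suggest that a different condition may be more appropriate.

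We address both issues by asking when interference costs no precision at all.

**The efficiency of a network experiment.** We keep the two sources of variation in the response model of [19]: independent noise of size $\sigma$, and a drift of size $b$ that represents homophily. Let $\mathrm{Deff}(r)$ be the smallest factor by which interference of range $r$ inflates the worst-case mean squared error, as $n\to\infty$ and then $b\to0$. Theorem 1 shows that for every sequence of networks, with no assumption on degrees,
$$\text{either}\quad \mathrm{Deff}(r)=1\ \text{ for all } r,\qquad\text{or}\quad \mathrm{Deff}(r)\ge e^{cr}\ \text{ for some $c>0$ and all large } r .$$
The first case occurs exactly when two conditions hold. Average ball sizes must be bounded at each radius, and deleting an arbitrarily small fraction of the nodes must break the network into pieces of bounded size. In that case an RGCR design is efficient.

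So if any procedure has a design effect that is subexponential in $r$, a good clustering exists, and RGCR removes the loss entirely. On connected bounded-degree networks the same dichotomy holds for drifts of constant amplitude that vary slowly along edges (Theorem 4).

**Curse of large clusters.** Ugander and Yin computed, on a cycle, that drift penalizes clusterings with few clusters. Our lower bound extends this to all networks, designs and estimators (Theorem 5). Drift can hide any low-dimensional component of the treatment signal.

A sparse network that cannot be broken into small pieces contains a large region whose random walk has few slow modes. We let drift hide those modes, and let spillovers diffuse for $r$ steps, which damps the other modes exponentially. The responses in this argument are linear in the treatments, with a known spillover kernel.

**Earlier bounds.** Kandiros, Pipis, Daskalakis and Harshaw [10] improved the variance bound of [19] to $O(\lambda/n)$, where $\lambda$ is the top eigenvalue of the two-hop graph. Kandiros, Harshaw and Sävje [9] and Karwa and Airoldi [11] bound the minimax risk over all designs and estimators, and the latter obtain the rate $(\bar d+1)/n$ under restricted growth. These network results concern rates for noiseless worst-case outcomes. They do not decide whether the no-interference variance is attainable.

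Viviano et al. [20] and Thiyageswaran et al. [17] optimize the design for a given estimator, the latter under homophily. Leung [14] relates conductance to the validity of cluster-robust inference. The closest result in form is due to Hutchcroft, Rospuskova and Tamuz [7], who show that amenability characterizes efficient local coordination in network games. We know of no such characterization for experiments.

**Borrowed techniques.** Hyperfinite graph sequences were introduced by Elek [5], and the link between amenability and spectra goes back to Kesten [12]. Our eigenvalue count follows the random-walk method of Arora, Barak and Steurer [2], and our information bound is a van Trees argument [6]. Our design uses the nets of [18, 19] and the random activation of conflicting units from [10].

**Paper roadmap.** Section 2 gives definitions and Section 3 describes the design. Section 4 states the dichotomy and the upper bounds, and Section 5 gives the lower bounds. Section 6 classifies some families of networks, and Section 7 concludes. Longer proofs are in the Appendix.

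## 2 Preliminaries

### 2.1 Networks, growth and separators

Let $G=(V,E)$ be an undirected graph on $n$ nodes, with degrees $d_i$. Write $B_t(i)$ for the set of nodes within distance $t$ of $i$, and put
$$B_t(X)=\bigcup_{i\in X}B_t(i),\qquad \bar B_t=\frac1n\sum_i|B_t(i)|.$$
The graph has *restricted growth* with coefficient $\kappa$ if $|B_{t+1}(i)|\le\kappa|B_t(i)|$ for all $i$ and all $t\ge1$. Any bound $d\geq 1$ on the degrees is such a coefficient.

An *$(\varepsilon,s)$-separator* is a set $X$ of at most $\varepsilon n$ nodes such that every component of $G-X$ has at most $s$ nodes. Sequences $(G_n)$ are indexed by the number of nodes, which ranges over any infinite set.

**Definition 1.** A sequence $(G_n)$ is *hyperfinite* if for every $\varepsilon>0$ there is an $s$ such that every $G_n$ has an $(\varepsilon,s)$-separator. It is *amenable* if it is hyperfinite and $\sup_n\bar B_t(G_n)<\infty$ for every $t$.

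By part (b) below, the condition on $\bar B_t$ holds whenever every moment of the degree distribution is bounded.

**Lemma 1.** *For every graph, every $X\subseteq V$ and every $t\ge1$:*

*(a) $|B_t(X)|\le\sqrt{|X|\,n\,\bar B_{2t}}$;*

*(b) $\bar B_t\le\frac1n\sum_i(d_i+1)^t$.*

### 2.2 GATE estimation with drift and noise

Under the assignment $\mathbf z\in\{0,1\}^n$, unit $i$ responds with
$$Y_i(\mathbf z)=m_i(\mathbf z)+\sigma\xi_i ,$$
where $\sigma>0$ is fixed and the $\xi_i$ are independent standard normal variables. The noise cancels from the GATE, so $\tau=\frac1n\sum_i(m_i(\mathbf 1)-m_i(\mathbf 0))$.

For an integer $r\ge1$ and $0<b\le1$, the class $\mathcal M_r(b)$ consists of all $m$ with two properties:

- $m_i(\mathbf z)$ depends only on the treatments in $B_r(i)$;
- there are $a_0,a_1\in[-1,1]$ such that $|m_i(\mathbf 0)-a_0|\le b$ and $|m_i(\mathbf 1)-a_1|\le b$ for all $i$.

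The case $r=1$ is the full-neighborhood exposure model. For $z\in\{0,1\}$, let $E_i^z$ be the event that all of $B_r(i)$ is assigned $z$.

A *design* draws an assignment $\mathbf Z$ using randomness independent of the noise. An *estimator* is any function of that randomness and the observed responses $Y_i=Y_i(\mathbf Z)$. Both may depend on $G,r,b,\sigma$. Define
$$R_r(G,b)=\inf_{\text{design},\ \hat\tau}\ \sup_{m\in\mathcal M_r(b)}\mathbb E(\hat\tau-\tau)^2,\qquad
\mathrm{Deff}(r)=\lim_{b\downarrow0}\ \limsup_{n\to\infty}\ \frac{n}{4\sigma^2}R_r(G_n,b).$$

This is the order of limits used in local minimax theory: the sample grows, and then the neighborhood of the homogeneous model shrinks. The ratio $b^2/\sigma^2$ plays the role of the intraclass correlation in a classical cluster trial. There, with clusters of fixed size, the design effect tends to one as the correlation vanishes. We ask which networks share this property.

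## 3 Randomized clustering from a separator

The components left by a separator are good clusters for most nodes. The remaining nodes cannot be ignored, because omitting a fixed fraction of them causes a bias that does not shrink with $n$. Their exposure probabilities can also be exponentially small in their ball sizes. We therefore randomize the clustering near the separator.

**Design.**

> **Algorithm 1.** *Input:* a graph $G$, a range $r$ and a separator $X$.
>
> 1. The *base clusters* are the components of $G-X$ and the single nodes of $X$.
> 2. Let $A=B_r(X)$. Visit the nodes of $A$ in decreasing order of $|B_r(i)|$. If the visited node $v$ has no cell yet, make it a *seed*. Its *cell* $C_v$ consists of the nodes of $A\cap B_{2r}(v)$ that have no cell yet.
> 3. Activate each seed independently with probability
> $$q_v=\frac{|C_v|+|B_r(v)|}{4\,|B_{14r}(v)|}.$$
> 4. An active seed $v$ *wins* if $B_{6r}(v)$ contains no other active seed. For each winner, remove the nodes of $B_{3r}(v)$ from their base clusters and make them a new cluster.
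> 5. Assign each cluster to treatment or control by an independent fair coin.

Winners are more than $6r$ apart, so the new clusters are disjoint. The proof of Theorem 2 shows that $q_v\le1/2$.

**Analysis.** Fix an integer $K\ge2$. Call $i\in A$ *light* if $|B_r(i)|\le K$, and *heavy* otherwise. Let $F_i$ be the event that no seed in $B_{4r}(i)$ is active. Let $N_i$ be the number of realized clusters that meet $B_r(i)$. Define
$$W_i^z=\begin{cases}
2\cdot\mathbf 1[E_i^z\cap F_i]\,/\,\mathbb P[F_i], & i\notin A,\\[2pt]
2^{N_i}\,\mathbf 1[E_i^z], & i \text{ light},\\[2pt]
2\cdot\mathbf 1[v\text{ wins and its cluster is assigned }z]\,/\,\mathbb P[v\text{ wins}], & i\in C_v\text{ heavy}.
\end{cases}$$
Both denominators are explicit products of factors $q_u$ and $1-q_u$. We use the Hájek-type estimator
$$\tilde\tau=\frac{\sum_iW_i^1Y_i}{\sum_iW_i^1}-\frac{\sum_iW_i^0Y_i}{\sum_iW_i^0},\qquad\text{with }0/0=0. \tag{1}$$

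## 4 Theoretical properties

Our main result follows. Its three cases cover all sequences of networks.

**Theorem 1 (Dichotomy).** *Let $(G_n)$ be any sequence of networks, and consider the model of Section 2.2.*

*(a) If the sequence is amenable, then $\mathrm{Deff}(r)=1$ for every $r$. This remains true if only the procedures of Section 3 are allowed.*

*(b) If it is not hyperfinite, then there is a $c>0$ such that $\mathrm{Deff}(r)\ge e^{cr}$ for every $r\ge1$.*

*(c) If $\bar B_t(G_n)$ is unbounded, then $\mathrm{Deff}(r)=\infty$ for every $r\ge t$.*

We prove the upper bound in Section 4.1 and the lower bounds in Section 5. Table 1 collects consequences and related bounds.

| Networks | $\mathrm{Deff}(r)$ | Theorem |
|---|---|---|
| Restricted growth $\kappa$, bounded average degree | $\le\kappa^{2r}$ | 3 |
| A fixed excluded minor, bounded degree moments | $1$ | 7 |
| $d$-regular with $d\ge3$, girth tending to infinity | between $(d-1)^r/4$ and $d^{2r}$ | 3, 7 |
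| Kleinberg small world, $\alpha>2$ | $1$, almost surely | 8 |
| Kleinberg small world, $0\le\alpha\le2$ | $\ge e^{cr}$, almost surely | 8 |

*Table 1. Design effects for several families. Lower bounds apply to all designs and estimators.*

### 4.1 Mean squared error of the estimator

Call a system of weights *$(\ell,H,\Gamma)$-regular* if the following hold for both $z\in\{0,1\}$.

1. $W_i^z\ge0$ and $\mathbb EW_i^z=1$, and $W_i^z=0$ outside $E_i^z$.
2. The design is generated by independent random variables attached to the nodes, and $W_i^z$ is a function of those attached to $B_\ell(i)$.
3. $\sum_i\mathbb E(W_i^z)^2\le nH$ and $\sum_{i,j}|\mathrm{Cov}(W_i^z,W_j^z)|\le n\Gamma$.

**Lemma 2.** *With $(\ell,H,\Gamma)$-regular weights, the estimator (1) satisfies, for all $m\in\mathcal M_r(b)$ and $\delta\in(0,1)$,*
$$n\,\mathbb E(\tilde\tau-\tau)^2\le\frac{2\sigma^2H+16b^2\Gamma}{(1-\delta)^2}+4(8+\sigma^2)\,n\exp\left(-\frac{\delta^2\sqrt n}{2H\sqrt{\bar B_{4\ell}}}\right).$$

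In particular, if $\ell,H,\Gamma$ are fixed along a sequence and $\bar B_{4\ell}$ is bounded, then
$$\limsup_{n\to\infty}\ \frac n{4\sigma^2}\sup_{m\in\mathcal M_r(b)}\mathbb E(\tilde\tau-\tau)^2\le\frac H2+\frac{4b^2\Gamma}{\sigma^2}. \tag{2}$$

**Theorem 2.** *If $X$ is an $(\varepsilon,s)$-separator, the weights of Section 3 are $(\ell,H,\Gamma)$-regular with*
$$\ell=10r+s,\qquad H=2+2^K\sqrt{\varepsilon\bar B_{10r}}+\frac{16\bar B_{16r}}K,\qquad\Gamma=2^K\bar B_{2\ell}+16\bar B_{16r}.$$

*Proof of the upper bound in Theorem 1(a).* Fix $r$ and $\delta>0$. Choose $K$ so that $16\bar B_{16r}/K\le\delta$ for all $n$. Then choose $\varepsilon$ so that $2^K\sqrt{\varepsilon\bar B_{10r}}\le\delta$ for all $n$, and take $s$ from hyperfiniteness. Now $H\le2+2\delta$, while $\Gamma$ and $\bar B_{4\ell}$ are bounded in $n$. Letting $b\to0$ in (2) gives $\mathrm{Deff}(r)\le1+\delta$. ∎

The range does not have to be known.

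**Corollary 1.** *Let $(G_n)$ be amenable and let $b_n\to0$. There is one sequence of procedures whose worst-case mean squared error over $\mathcal M_r(b_n)$ is at most $(4\sigma^2+o(1))/n$ for every fixed $r$.*

*Proof.* For each $j$, the argument above gives procedures for range $j$ with error at most $(1+1/j)4\sigma^2/n$ once $n\ge n_j$. Take the $n_j$ increasing, and use the largest $j$ with $n_j\le n$. The claim follows because $\mathcal M_r\subseteq\mathcal M_j$ for $r\le j$. ∎

### 4.2 Restricted growth

Growth still gives an upper bound. In *$t$-hop-max* clustering, every node draws an independent uniform label and joins the cluster indexed by the largest label within distance $t$. Ugander and Yin take $t=1$. One more hop removes the degree from their exposure bound, by the standard padding calculation for such partitions [3, 16].

**Theorem 3.** *Suppose the $G_n$ have bounded average degree and a common restricted growth coefficient $\kappa$. Then $\mathrm{Deff}(r)\le\kappa^{2r}$. This bound is achieved by $(r+1)$-hop-max clustering with independent fair coins and the ordinary Hájek estimator.*

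*Proof.* If the largest label in $B_{2r+1}(i)$ lies in $B_1(i)$, then all of $B_r(i)$ joins one cluster. This has probability $|B_1(i)|/|B_{2r+1}(i)|\ge\kappa^{-2r}$. Hence the weights $\mathbf 1[E_i^z]/\mathbb P[E_i^z]$ are at most $2\kappa^{2r}$.

Attach each cluster's coin to the node that holds its label. The weights are then regular with $\ell=2r+1$, $H=2\kappa^{2r}$ and $\Gamma=2\kappa^{2r}\bar B_{2\ell}$. Since $\bar B_t\le\kappa^{t-1}\bar B_1$, inequality (2) applies. ∎

For bounded-degree sequences, $\log\mathrm{Deff}(r)$ is therefore either identically zero or of exact order $r$.

### 4.3 Large but smooth drift

In [19] the drift has constant amplitude but small disagreement across edges. To cover such drifts, let $\mathcal S_r(b)$ consist of all $m$ of range $r$ such that, for $\mathbf z\in\{\mathbf 0,\mathbf 1\}$,
$$\max_i|m_i(\mathbf z)|\le2,\qquad\frac1{|E|}\sum_{(i,j)\in E}\big(m_i(\mathbf z)-m_j(\mathbf z)\big)^2\le4b^2.$$
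This class contains $\mathcal M_r(b)$.

**Theorem 4.** *For connected networks of bounded degree, parts (a) and (b) of Theorem 1 hold with $\mathcal S_r(b)$ in place of $\mathcal M_r(b)$. In (a), Algorithm 1 is now paired with a regression-adjusted Horvitz–Thompson estimator.*

## 5 The curse of large clusters

The next bound says that drift can hide the component of the treatment signal in any subspace of dimension much smaller than $nb^2/\sigma^2$.

**Theorem 5.** *Fix any design. Let $x:\{0,1\}^n\to[-\Lambda,\Lambda]^n$ be such that $x_i(\mathbf z)$ depends only on the treatments in $B_r(i)$, and put $\Delta=\frac1n\sum_i(x_i(\mathbf 1)-x_i(\mathbf 0))$. Let $P$ be an orthogonal projection of rank $k$ on $\mathbb R^n$. Then every estimator satisfies*
$$\sup_{m\in\mathcal M_r(b)}n\,\mathbb E(\hat\tau-\tau)^2\ \ge\ \frac{\sigma^2\Delta^2}{\frac1n\mathbb E\|(I-P)x(\mathbf Z)\|^2+\Lambda^2\eta},\qquad\eta=\frac{4\sigma}b\sqrt{\frac kn}+\frac{4\pi^2\sigma^2}{b^2n}.$$
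*The supremum may be restricted to responses of the form $m(\mathbf z)=\mathbf h+\theta\,x(\mathbf z)$, with $\mathbf h\in\mathbb R^n$ and $\theta\in\mathbb R$.*

A sparse network with no good separator always admits a choice of $x$ and $P$ that defeats every design. The following is a finite-sample form of this statement.

**Theorem 6.** *Let $G$ have average degree at most $\bar d$, where $\bar d\ge1$. Let $\varepsilon\in(0,1)$, let $s\ge2$ be an integer, and put $\gamma=\varepsilon^4/(648\bar d^{\,2})$. There is an algorithm, running in time polynomial in $n$, $\bar d/\varepsilon$ and $\log s$, that either returns an $(\varepsilon,s)$-separator or certifies that, for all $r$ and $b$,*
$$\frac n{4\sigma^2}R_r(G,b)\ \ge\ 1+\frac\varepsilon3\big(e^{\gamma r}-1\big)-e^{2\gamma r}\left(\frac{8\sigma}{b\,s^{1/4}}+\frac{4\pi^2\sigma^2}{b^2n}\right). \tag{3}$$
*In the second case, (3) holds even for linear responses $m(\mathbf z)=\mathbf h+\theta\,Q(2\mathbf z-\mathbf 1)$ with a known nonnegative matrix $Q$.*

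Some drift is necessary for such a bound. If $b=0$ and $G$ consists of two disjoint copies of an expander, then treating one copy gives variance $4\sigma^2/n$ at every range. By (3), any fixed $b>0$ rules this out for large $n$.

Large balls are a separate obstruction. The next lemma is an instance of the packing bound of Karwa and Airoldi [11]; we include a direct proof.

**Lemma 3.** *Every graph satisfies $nR_r(G,b)\ge b^2\bar B_r/2$.*

*Proof of the lower bounds in Theorem 1.* Theorem 5 with $x(\mathbf z)=2\mathbf z-\mathbf 1$ and $P=0$ gives $\mathrm{Deff}(r)\ge1$, which completes (a). Lemma 3 gives (c).

For (b), we may assume that the average degree is at most some $\bar d\geq1$, since otherwise (c) applies with $t=1$. There is an $\varepsilon\in(0,1)$ such that, for every $s$, some $G_n$ has no $(\varepsilon,s)$-separator. Such a graph has $n>s$, and it also has no $(\varepsilon,s')$-separator for $s'\le s$. So for each $s$ there are infinitely many such graphs.

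Fix $b$ and $r$. Apply (3) along these graphs, and then let $s\to\infty$:
$$\limsup_{n\to\infty}\frac n{4\sigma^2}R_r(G_n,b)\ge1-\frac\varepsilon3+\frac\varepsilon3e^{\gamma r}\ge e^{\varepsilon\gamma r/3}.$$
The last step uses the convexity of the exponential. ∎

Theorem 6 also supplies the input of Algorithm 1. Fix $\varepsilon$ and an amenable sequence. For $r=1$, small $b$, and then large $s$ and $n$, inequality (3) would contradict Theorem 1(a). For such $s$ and all large $n$, the algorithm must therefore return a separator.

## 6 Trees, expanders and small worlds

**Theorem 7.**

*(a) If the $G_n$ exclude a fixed minor and every moment of their degree distribution is bounded, then $\mathrm{Deff}(r)=1$ for every $r$.*

*(b) If the $G_n$ are $d$-regular, with $d\ge3$ fixed and girth tending to infinity, then $\mathrm{Deff}(r)\ge(d-1)^r/4$.*

Complete trees of any fixed branching number fall under (a), however large their growth coefficient. Cubic graphs of growing girth fall under (b), although they have $\kappa\le3$.

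Kleinberg's model [13] starts from the $N\times N$ torus lattice, with $n=N^2$ and $N\ge3$. Each node $u$ independently makes a fixed number $\nu\ge1$ of independent draws. A draw adds an edge from $u$ to a node $v\ne u$, chosen with probability proportional to $\mathrm{dist}_{\rm lattice}(u,v)^{-\alpha}$. Directions and multiplicities are ignored. The synthetic networks of [19] are a heavy-tailed variant of the navigable case $\alpha=2$.

**Theorem 8.** *Fix $\nu\ge1$ and $\alpha\ge0$, and draw one Kleinberg network for each $N$. Almost surely the following hold.*

*(a) If $\alpha>2$, then $\mathrm{Deff}(r)=1$ for every $r$.*

*(b) If $\alpha\le2$, then there is a $c>0$ such that $\mathrm{Deff}(r)\ge e^{cr}$ for every $r\ge1$.*

## 7 Conclusion

In the local limit studied here, interference of every fixed range costs nothing exactly when the networks are amenable, and RGCR is then efficient among all designs. On all other sequences the cost is at least exponential in the range. For this question, good decompositions are necessary as well as sufficient, and amenability takes the place of restricted growth.

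The results have two limits. The value one is a limit of small, or slowly varying, drift. At a fixed amplitude, Lemma 3 shows that ball sizes still matter. Also, we do not determine $\mathrm{Deff}(r)$ on non-amenable networks, and the general constant in Theorem 6 is far smaller than the exponent in Theorem 7(b). We leave open whether RGCR always attains the optimal exponent.

## Appendix: Proofs

### Proof of Lemma 1

(a) Partition $B_t(X)$ into sets $S_x\subseteq B_t(x)$, for $x\in X$. Any two nodes of $S_x$ are within distance $2t$, so $\sum_x|S_x|^2\le n\bar B_{2t}$. Now apply Cauchy–Schwarz.

(b) Add a loop at every node and put $D_i=d_i+1$. Then $n\bar B_t$ is at most the number of walks of length $t$. If $(v_j)$ is the stationary random walk on this graph, that number equals
$$\Big(\sum_iD_i\Big)\,\mathbb E\prod_{j=1}^{t-1}D_{v_j}.$$
By Hölder's inequality this is at most $(\sum_iD_i)\,\mathbb ED_{v_0}^{t-1}=\sum_iD_i^t$. ∎

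### Proof of Lemma 2

*The denominators.* Fix $z$, drop it from the notation, and put $\bar W=\frac1n\sum_iW_i$. We use the coloring method of Janson [8]. Greedily color the nodes with $\chi=\max_i|B_{2\ell}(i)|$ colors, so that nodes of the same color are more than $2\ell$ apart. The weights in each color class are then mutually independent. Lemma 1(a) gives $\chi\le\sqrt{n\bar B_{4\ell}}$.

Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we have $\mathbb Ee^{-t(W_i-1)}\le\exp(t^2\mathbb EW_i^2/2)$ for $t\ge0$. Hölder's inequality over the color classes gives
$$\mathbb Ee^{-tn(\bar W-1)}\le\exp(t^2\chi nH/2).$$
Markov's inequality with $t=\delta/(\chi H)$ then yields
$$\mathbb P[\bar W<1-\delta]\le\exp\big(-\delta^2n/(2\chi H)\big). \tag{4}$$

*The error.* Write $m_i^1=m_i(\mathbf 1)$ and $m_i^0=m_i(\mathbf 0)$, with averages $\bar m^1$ and $\bar m^0$. Then $W_i^zY_i=W_i^z(m_i^z+\sigma\xi_i)$ and $W_i^1W_i^0=0$. Put
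$$S^z=\sum_iW_i^z(m_i^z-\bar m^z)=\sum_i(W_i^z-1)(m_i^z-\bar m^z).$$
Because $|m_i^z-\bar m^z|\le2b$, we have $\mathbb E(S^z)^2\le4b^2n\Gamma$.

Condition on the design. If both denominators are positive, the conditional mean squared error is
$$\Big(\frac{S^1}{n\bar W^1}-\frac{S^0}{n\bar W^0}\Big)^2+\sigma^2\sum_{z}\frac{\sum_i(W_i^z)^2}{(n\bar W^z)^2}.$$
The event that both $\bar W^z\ge1-\delta$ therefore contributes at most $(16b^2\Gamma+2\sigma^2H)/(n(1-\delta)^2)$.

Always, each ratio in (1) has conditional bias at most $2$ and conditional variance at most $\sigma^2$, and the two ratios use disjoint sets of nodes. So the conditional mean squared error never exceeds $16+2\sigma^2$. Applying (4) to both arms completes the proof. ∎

### Proof of Theorem 2

*Activation probabilities.* Seeds are more than $2r$ apart, so their balls $B_r(v)$ are pairwise disjoint. Their cells are also pairwise disjoint. Fix a node $u$. For every seed $v\in B_{6r}(u)$, both $C_v$ and $B_r(v)$ lie in $B_{8r}(u)$, and $B_{8r}(u)\subseteq B_{14r}(v)$. Hence
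$$\sum_{\text{seeds }v\in B_{6r}(u)}q_v\le\frac{2|B_{8r}(u)|}{4|B_{8r}(u)|}=\frac12.$$
A union bound gives $\mathbb P[F_i]\ge1/2$ and $p_v:=\mathbb P[v\text{ wins}]\ge q_v/2$.

*Condition 1.* If $i\notin A$, then $B_r(i)$ is connected and avoids $X$, so it lies in one base cluster. On $F_i$ it meets no winner's ball. Thus $\mathbb P[E_i^z\mid F_i]=1/2$, and $\mathbb EW_i^z=1$.

If $i$ is light, the conditional probability of $E_i^z$ given the clustering is $2^{-N_i}$, so again $\mathbb EW_i^z=1$. If $i\in C_v$ is heavy, its weight has mean one by definition. It vanishes outside $E_i^z$ because $B_r(i)\subseteq B_{3r}(v)$.

*Condition 2.* Attach each base cluster's coin to one of its nodes. Attach to each seed its activation and the coin it would use on winning. The restriction of the clustering to $B_r(i)$ is determined by the winners in $B_{4r}(i)$, and hence by the activations in $B_{10r}(i)$. The coins of the clusters meeting $B_r(i)$ are attached within distance $\max(4r,r+s)$ of $i$. So $\ell=10r+s$ suffices.

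*Second moments.* If $i\notin B_{5r}(X)$, there is no seed in $B_{4r}(i)$, and $\mathbb E(W_i^z)^2=2$. Every node that is not heavy has $W_i^z\le2^K$, and so $\mathbb E(W_i^z)^2\le2^K$. A heavy node $i\in C_v$ has
$$\mathbb E(W_i^z)^2=\frac2{p_v}\le\frac4{q_v}\le\frac{16\,|B_{16r}(i)|}{|C_v|+|B_r(v)|}. \tag{5}$$
The visiting order ensures that $|B_r(v)|\ge|B_r(i)|>K$. Lemma 1(a) gives $|B_{5r}(X)|\le n\sqrt{\varepsilon\bar B_{10r}}$. Summing over the three kinds of nodes gives the stated $H$.

*Covariances.* The covariance vanishes when $\mathrm{dist}(i,j)>2\ell$. If one of $i,j$ is not heavy, then $0\le\mathbb EW_i^zW_j^z\le2^K$. If both are heavy and lie in different cells $C_v$ and $C_{v'}$, then
$$0\le\mathbb EW_i^zW_j^z=\frac{\mathbb P[v\text{ and }v'\text{ win}]}{p_vp_{v'}}\le\frac{q_vq_{v'}}{p_vp_{v'}}\le4\le2^K.$$
These two kinds of pairs contribute at most $2^Kn\bar B_{2\ell}$.

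A heavy node $i\in C_v$ has the same weight as the other heavy nodes of $C_v$. By (5), its covariances with the heavy nodes of $C_v$ sum to at most $16|B_{16r}(i)|$. Summing over $i$ gives the stated $\Gamma$. ∎

### Proof of Theorem 4

The lower bounds carry over because $\mathcal M_r(b)\subseteq\mathcal S_r(b)$.

For the upper bound, fix $\delta>0$. Choose $K,\varepsilon,s$ as in Section 4.1, with $K$ large enough that no node is heavy. Then $H\le2+2\delta$. Below, $C$ denotes constants that depend only on the degree bound and on $r,K,s,\sigma$. The covariance matrix of $(W_i^z)_i$ has bounded entries, and boundedly many nonzero entries in each row. Its operator norm is therefore at most $C$.

*The estimator.* Fix integers $T\ge\ell$ and $J\ge1$, and let $n$ be large. Let $\Pi$ be a maximal set of nodes at pairwise distance more than $2T$. Their $T$-balls are disjoint, and each has at least $T$ nodes by connectivity. So $|\Pi|\le n/T$, and the set $O=B_{2\ell}(\Pi)$ has at most $Cn/T$ nodes.

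Degrees are bounded and $n$ is large, so every node $i$ starts a shortest path of length $5TJ$. The nodes at positions $0,5T,\dots,5T(J-1)$ on this path are each within $2T$ of a node of $\Pi$. This gives a set $\Pi_i\subseteq\Pi\cap B_{5TJ}(i)$ of $J$ distinct nodes.

Put $\hat m_i^z=0$ for $i\in O$, and $\hat m_i^z=\frac1J\sum_{j\in\Pi_i}W_j^zY_j$ for $i\notin O$. Define
$$\hat\mu^z=\frac1n\sum_i\big[\hat m_i^z+W_i^z(Y_i-\hat m_i^z)\big],\qquad\hat\tau=\hat\mu^1-\hat\mu^0 .$$

*The error.* Dropping $z$ from the notation,
$$n(\hat\mu-\bar m)=\sigma\sum_iW_i\xi_i+\sum_{i\in O}(W_i-1)m_i+\sum_{i\notin O}(W_i-1)(m_i-\hat m_i).$$
The difference of the first terms over the two arms has second moment at most $2\sigma^2Hn$. The second term has second moment at most $Cn/T$.

For the third term, the weights outside $O$ are jointly independent of the variables $W_jY_j=W_j(m_j+\sigma\xi_j)$, $j\in\Pi$. Those variables are mutually independent, with means $m_j$ and variances at most $C$. Conditioning on them shows that the third term has second moment at most
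$$C\sum_{i\notin O}\mathbb E(m_i-\hat m_i)^2\le\frac{Cn}J+C\sum_i\max_{j\in\Pi_i}(m_i-m_j)^2\le\frac{Cn}J+C'b^2n.$$
Here $C'$ also depends on $T$ and $J$. The last step applies Cauchy–Schwarz along a shortest path from $i$ to $j$, and uses that each edge lies on boundedly many of these paths.

Combine the three terms by Minkowski's inequality. Let $n\to\infty$, then $b\to0$, then $T,J\to\infty$. The design effect is at most $H/2\le1+\delta$. ∎

### Proof of Theorem 5

*The prior.* Put $\theta_0=b/(2\Lambda)$. Let $\theta$ have density $\rho(\theta)=\theta_0^{-1}\cos^2\big(\pi\theta/(2\theta_0)\big)$ on $[-\theta_0,\theta_0]$. Its Fisher information is $\pi^2/\theta_0^2$.

Independently let $\zeta\sim N(0,I_n)$, and put $g=\omega P\zeta$, where $\omega>0$ is chosen below. Let $h_i$ be $g_i$ clipped to $[-b/2,b/2]$, and set $m(\mathbf z)=\mathbf h+\theta x(\mathbf z)$. Then $m\in\mathcal M_r(b)$ and $\tau=\theta\Delta\in[-b,b]$. We may therefore assume $|\hat\tau|\le b$. Chebyshev's inequality gives
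$$\sum_i\mathbb P[|g_i|\ge b/2]\le4\omega^2k/b^2. \tag{6}$$

*The score.* Condition on the randomness of the design, which is independent of $(\theta,\zeta,\xi)$, and write $x=x(\mathbf Z)$. Consider the directional derivative
$$\partial=\frac{\partial}{\partial\theta}-\frac1\omega(Px)\cdot\nabla_\zeta .$$
It satisfies $\partial\tau=\Delta$ and $\partial g=-Px$. Almost everywhere,
$$\partial m_i(\mathbf Z)=\begin{cases}((I-P)x)_i,&|g_i|<b/2,\\ x_i,&|g_i|>b/2.\end{cases}$$

Let $f$ be the conditional joint density of $(\theta,\zeta,Y)$. Its score in this direction is
$$\Psi=\partial\log f=\frac{\rho'(\theta)}{\rho(\theta)}+\frac{(Px)\cdot\zeta}\omega+\frac{\xi\cdot\partial m(\mathbf Z)}\sigma .$$
On every line in this direction, $f$ is absolutely continuous with compact support, and $\hat\tau$ is constant. Integration by parts therefore gives $\mathbb E[(\hat\tau-\tau)\Psi]=\Delta$.

*The bound.* The first two terms of $\Psi$ are independent and centered. The third is centered given $(\theta,\zeta)$. So the three terms are uncorrelated. Using (6) and $\|Px\|^2\le n\Lambda^2$, and averaging over the design,
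$$\frac{\sigma^2}n\,\mathbb E\Psi^2\le\frac1n\mathbb E\|(I-P)x(\mathbf Z)\|^2+\Lambda^2\Big(\frac{4\pi^2\sigma^2}{b^2n}+\frac{\sigma^2}{\omega^2}+\frac{4\omega^2k}{b^2n}\Big).$$
If $k\ge1$, take $\omega^2=\frac{\sigma b}2\sqrt{n/k}$, which makes the last parenthesis equal to $\eta$. If $k=0$, let $\omega\to\infty$.

By Cauchy–Schwarz the Bayes risk is at least $\Delta^2/\mathbb E\Psi^2$, and the worst-case risk is at least the Bayes risk. ∎

### Proof of Theorem 6

Put $d=3\bar d/\varepsilon$ and $\phi=\varepsilon/3$, so that $2\gamma=\phi^2/(4d^2)$. Let $T=\lceil(\log s)/(2\gamma)\rceil$.

*Step 1: the algorithm.* Start with $X$ equal to the set of nodes of degree greater than $d$, and $U=V\setminus X$. By Markov's inequality, $|X|\le\varepsilon n/3$.

For the current $U$, let $L$ be the Laplacian of the induced graph $G[U]$, and let $M=I-L/(2d)$. The matrix $M$ is symmetric and stochastic, with eigenvalues in $[0,1]$. A *test set* is a nonempty set of at most $s$ nodes of the form
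$$\{j\in U:(M^t\mathbf e_i)_j>y\},\qquad i\in U,\quad0\le t\le T,\quad y\ge0.$$
There are polynomially many test sets.

Suppose some test set $S$ has at most $\phi|S|$ edges to $U\setminus S$. Move the neighbors of $S$ in $U\setminus S$ from $U$ to $X$, delete $S$ from $U$, and repeat with the new $U$.

These moves add at most $\phi n$ nodes to $X$ in total. Every outside neighbor of a deleted set lies in $X$. So if the process stops with $|U|\le\varepsilon n/3$, then $X\cup U$ is an $(\varepsilon,s)$-separator, and we return it. Assume from now on that it stops with $|U|>\varepsilon n/3$.

*Step 2: few slow modes.* Let $f=M^t\mathbf e_i$ with $t\le T$. This is a probability vector. Put $g=(f-1/s)_+$, whose support has fewer than $s$ nodes.

Every nonempty set $S=\{j:g_j^2>y\}$ with $y\ge0$ is a test set, so it has more than $\phi|S|$ boundary edges in $G[U]$. Integrating over $y$ and applying Cauchy–Schwarz,
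$$\phi\|g\|^2\le\sum_{(j,j')\in E(G[U])}|g_j^2-g_{j'}^2|\le\sqrt{g^\top Lg}\ \sqrt{2d}\,\|g\|.$$
Also $f^\top Lf\ge g^\top Lg$, and $g_j^2\ge f_j^2-2f_j/s$ for every $j$. Hence
$$f^\top Lf\ge\frac{\phi^2}{2d}\Big(\|f\|^2-\frac2s\Big).$$

Since $\|Mf\|^2\le f^\top Mf=\|f\|^2-f^\top Lf/(2d)$, we obtain
$$\|Mf\|^2-\frac2s\le(1-2\gamma)\Big(\|f\|^2-\frac2s\Big).$$
Iterating gives $\|M^T\mathbf e_i\|^2\le2/s+e^{-2\gamma T}\le3/s$. Summing over $i$ gives $\operatorname{tr}M^{2T}\le3n/s$.

Each eigenvalue of $M$ above $e^{-\gamma/2}$ contributes at least $e^{-\gamma T}\ge e^{-\gamma}s^{-1/2}$ to this trace. The number $k$ of such eigenvalues is therefore at most $3e^\gamma n/\sqrt s\le4n/\sqrt s$.

*Step 3: the responses.* Let $P$ project onto the corresponding eigenvectors, extended by zero outside $U$. Let $Q$ be block diagonal, equal to $e^{\gamma r}M^r$ on $U$ and to the identity on $V\setminus U$. Put
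$$x(\mathbf z)=Q(2\mathbf z-\mathbf 1),\qquad D=1+\frac{|U|}n\big(e^{\gamma r}-1\big).$$
Then $x$ has range $r$, and Theorem 5 applies with $\Lambda=e^{\gamma r}$ and $\Delta=2D$. For every assignment $\mathbf z$,
$$\|(I-P)x(\mathbf z)\|^2\le e^{2\gamma r}e^{-\gamma r}|U|+(n-|U|)=nD.$$
So, whatever the design,
$$\frac n{4\sigma^2}R_r(G,b)\ge\frac{D^2}{D+\Lambda^2\eta}\ge D-\Lambda^2\eta.$$
Substituting $|U|/n>\varepsilon/3$ and $k/n\le4/\sqrt s$ gives (3). ∎

### Proof of Lemma 3

Repeatedly choose a remaining node $v$ whose ball $B_r(v)$ in $G$ contains the most remaining nodes, and remove those nodes as a group $S_v$. At that moment, each $i\in S_v$ has at most $|S_v|$ remaining nodes within distance $r$. Count each pair of nodes within distance $r$ when its first member is removed. This gives $n\bar B_r\le2\sum_v|S_v|^2$.

Take independent uniform signs $u_{v,0}$ and $u_{v,1}$, and set $m_i(\mathbf z)=b\,u_{v,z_v}$ for $i\in S_v$. Then $m\in\mathcal M_r(b)$ and
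$$\tau=\frac bn\sum_v|S_v|\,(u_{v,1}-u_{v,0}).$$
Given the data and all the signs $u_{v,Z_v}$, the signs $u_{v,1-Z_v}$ are still independent and uniform. The Bayes risk is therefore at least $b^2n^{-2}\sum_v|S_v|^2\ge b^2\bar B_r/(2n)$. ∎

### Proof of Theorem 7

(a) By [1], a graph on $p$ nodes with no $K_h$ minor has a set of at most $h^{3/2}\sqrt p$ nodes whose removal leaves components of at most $2p/3$ nodes. Apply this recursively to every component with more than $s$ nodes.

When a component of size $p$ is split, charge $h^{3/2}/\sqrt p$ to each of its nodes. The charges to one node are dominated by a geometric series with sum $O(h^{3/2}/\sqrt s)$. So the sequence is hyperfinite. By Lemma 1(b) it is amenable, and Theorem 1(a) applies.

(b) Let $\mathbf A$ be the adjacency matrix. By McKay's theorem [15], its empirical eigenvalue distribution converges to a law with a density supported on $[-2\sqrt{d-1},2\sqrt{d-1}]$. Hence the projection $P$ onto the eigenvectors with eigenvalues outside this interval has rank $o(n)$.

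Let $T_r$ be the Chebyshev polynomial of degree $r$, and put
$$x(\mathbf z)=T_r\Big(\frac{\mathbf A}{2\sqrt{d-1}}\Big)(2\mathbf z-\mathbf 1).$$
This has range $r$, and its entries are bounded in terms of $d$ and $r$. Since $|T_r|\le1$ on $[-1,1]$, we have $\|(I-P)x(\mathbf z)\|^2\le n$. Moreover
$$\Delta=2\,T_r\Big(\frac d{2\sqrt{d-1}}\Big)=(d-1)^{r/2}+(d-1)^{-r/2}.$$
In Theorem 5, $\eta\to0$ for each fixed $b$. Therefore $\mathrm{Deff}(r)\ge\Delta^2/4\ge(d-1)^r/4$. ∎

### Proof of Theorem 8

*Degree moments.* Let $I_v$ be the number of draws that land at $v$, so that $d_v+1\le5+\nu+I_v$. The variable $I_v$ is a sum of independent indicators, and it has mean $\nu$ by symmetry. Each of its moments is therefore bounded uniformly in $N$.

The occupancy numbers of independently thrown balls are negatively associated [4]. In particular, increasing functions of two different $I_v$ have nonpositive covariance. So $\frac1n\sum_v(5+\nu+I_v)^t$ has bounded mean and variance $O(N^{-2})$. By Chebyshev's inequality and Borel–Cantelli, it is almost surely bounded in $N$, for every $t$. By Lemma 1(b), each $\bar B_t$ is bounded almost surely and in expectation.

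*The case $\alpha>2$.* A draw has lattice length greater than $\lambda$ with probability $O(\lambda^{2-\alpha})$, uniformly in $N$. For an integer $\lambda$ and $N\ge\lambda^2$, cut the torus into boxes of side $\lambda^2$, allowing smaller boxes in the last row and column. A fraction $O(1/\lambda)$ of the nodes lie within lattice distance $\lambda$ of another box.

The number of lattice edges and draws that join different boxes thus has mean $O\big((\lambda^{-1}+\lambda^{2-\alpha})n\big)$ and variance $O(n)$. By Chebyshev's inequality and Borel–Cantelli, almost surely it is $O\big((\lambda^{-1}+\lambda^{2-\alpha})n\big)$ for all large $N$, with a constant independent of $\lambda$.

Deleting one endpoint of each such edge leaves components of at most $\lambda^4$ nodes. The finitely many remaining values of $N$ are handled by enlarging $s$. Since $\lambda$ is arbitrary, the sequence is amenable, and Theorem 1(a) applies.

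*The case $\alpha\le2$.* The normalizing sum of the draw probabilities diverges with $N$. Hence the largest probability $p_{\max}$ of any one endpoint tends to zero.

Fix $s$. Call a draw from $u$ *redundant* if its endpoint is within distance $s$ of $u$ in the graph formed by the lattice and all the other draws. This has probability at most $p_{\max}\,\mathbb E|B_s(u)|=p_{\max}\,\mathbb E\bar B_s$, which tends to zero. By Fatou's lemma, almost surely, for every $s$ there are infinitely many $N$ with at most $n/2$ redundant draws.

Take such an $N$ with $n>s$. The non-redundant draws give at least $n/2$ distinct non-lattice edges, none of which lies on a cycle of length at most $s$. Suppose that every component of $G-X$ has at most $s$ nodes, and put $e=\sum_{x\in X}d_x$. At most $e$ of these edges meet $X$.

The others are bridges of $G-X$, so they form a forest on the components of the lattice with $X$ deleted. Each of those components is adjacent to $X$ in the lattice, so there are at most $4|X|\le e$ of them. Hence
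$$\frac n2\le2e\le2\sqrt{|X|\sum_vd_v^2}.$$
It follows that $|X|\ge n/(16\mu_2)$, where $\mu_2=\sup_N\frac1n\sum_vd_v^2$ is almost surely finite and does not depend on $s$. The sequence is therefore not hyperfinite, and Theorem 1(b) applies. ∎
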